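\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\para}[1]{\medskip\noindent\emph{\textbf{#1}}\,}
\newcommand{\op}[1]{\texttt{#1}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Ot}{\widetilde O}

\begin{document}
\title{Wait-Free Batching with Nearly Optimal Black-Box Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiversion data structure can support many writers by collecting their operations into batches and applying each batch in parallel. The usual way of doing this is blocking, while general wait-free constructions take time linear in the number of processes $P$. We determine, up to polylogarithmic factors, the worst-case delay that can be obtained from a batch algorithm used as a black box.

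If a deterministic functional algorithm applies any $n\le P$ writes with $n$ processors in worst-case time $t$, then every write can be made to finish in $\Ot(\sqrt P\,t)$ of its own instructions. The writes need not commute and may return values. Suppose instead that a batch of at most $m$ writes can be revised, so that inserting or moving $n$ writes takes $\min(\rho n,m)$ processors and time $t$. Then the bound is $\Ot((\rho+P/m)\,t)$, which can be as low as $\Ot(t)$. In both cases read-only transactions have constant delay. The algorithms use compare-and-swap and fetch-and-increment, and assume garbage-collected memory.

We prove matching lower bounds for objects defined by a random oracle, for every $t\ge 6\log P$ and every dependence of $\rho$ on $m$. They hold for arbitrary synchronization primitives.
\end{abstract}

\section{Introduction}

Suppose $P$ asynchronous processes each want to update a shared data structure, and one update takes time $t$ in isolation. If the updates are arbitrary code, they may have to run one after another, so some process spends time $\Omega(Pt)$. Many data structures have no such bottleneck: a parallel algorithm applies $P$ updates in roughly the time needed for one. We ask how much of this speedup survives when processes may stall and each operation must finish within a bounded number of its own instructions.

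The question comes from the multiversion system of Ben-David, Blelloch, Sun and Wei~\cite{BBSW}. Using functional data structures, they obtain constant delay for readers and $O(P)$ delay for a single writer. For several writers they offer two options. Writers can race, which is lock-free but gives no individual bound. Or their updates can be applied in parallel batches, which performs well in experiments but, as they point out, loses wait-freedom. They also ask whether the delay of writers can be bounded in terms of the dependences among them.

Letting all processes help with the current batch is not enough. A process that is left alone with a batch of $P$ writes cannot afford to finish it. If it commits its own write instead, it changes the version on which the batch was being computed, and the work of all other processes may be lost. Small batches avoid this problem, but then a write may wait for many batches before its turn.

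We determine the cost of this conflict. It depends on how much of a batch must be recomputed when one write is placed into it. Throughout, the given algorithms are deterministic and functional, their bounds are worst-case, and $\Ot$ hides factors polylogarithmic in $P$.
\begin{itemize}
\item If $n$ writes can be applied by $n$ processors in time $t$, there is a wait-free implementation in which every write takes $\Ot(\sqrt P\,t)$ time. Nothing is assumed about how the writes depend on each other.
\item If $n$ changes to a batch of at most $m$ writes can be processed by $\min(\rho n,m)$ processors in time $t$ (Definition~\ref{def:rev}), every write takes $\Ot((\rho+P/m)\,t)$ time. Informally, one change disturbs the work of $\rho$ writes.
\item In both implementations a read-only transaction runs its sequential code after $O(1)$ extra instructions.
\item Relative to a random oracle, both bounds are optimal up to polylogarithmic factors when $t\ge6\log P$. For every function $\rho(m)$ there is an object that requires time $\Omega(t\cdot\min_m(\rho(m)+P/m))$. The $\Omega(\sqrt P\,t)$ bound also holds for expected time.
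\end{itemize}
So batch parallelism always reduces the factor $P$ to about $\sqrt P$, and no black-box construction can reduce it further without more information about the object. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{l|ll|ll}
\hline
\textbf{Assumption}&\multicolumn{2}{c|}{\textbf{Time per write}}&\multicolumn{2}{c}{\textbf{Oracle lower bound}}\\\hline
Batch-parallel&$\Ot(\sqrt P\,t)$&Thm.~\ref{thm:sqrt}&$\Omega(\sqrt P\,t)$&Thm.~\ref{thm:lb}\\
Revisable with $\rho=\rho(m)$&$\Ot(t\min_m(\rho+P/m))$&Thm.~\ref{thm:rev}&$\Omega(t\min_m(\rho+P/m))$&Thm.~\ref{thm:lb}\\
Batch-parallel, effects commute&$\Ot(P^{1/3}t)$&Cor.~\ref{cor:comm}&&\\
\quad and there are no responses&$\Ot(t)$&Cor.~\ref{cor:comm}&&\\\hline
\end{tabular}
\caption{Bounds on the number of instructions, local and shared. Readers are delay-free in all the algorithms.}\label{tab}
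\end{table}

The main construction keeps $O(\log P)$ tentative versions. Each is obtained from the one before by a correction whose maximum size halves at every level, and only the last is visible. A process that has spent too long on a wide level moves its write to a narrower one, where it overtakes the unfinished batch. The central step of the analysis shows that few writes can overtake any one batch, so the corrections stay small under every schedule.

\section{Preliminaries}\label{sec:prelim}

There are $P$ asynchronous processes, where $P$ is a power of two larger than a suitable constant. They use single-word read, write, compare-and-swap (CAS) and fetch-and-increment (FAI). A word holds a pointer or a counter. The \emph{time} of an operation is the number of local and shared instructions that its process executes. Allocating $O(1)$ words takes constant time, and reachable memory is never reused. We do not count the cost of reclamation. Logarithms are base two.

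\para{Transactions.}
An object has \emph{writes}, which change its state and may return a response, and \emph{read-only transactions}. Every write is allowed in every state. We require strict serializability, which here is the same as linearizability. Following~\cite{BBSW}, a transaction whose sequential code takes time $\tau$ has delay $\delta$ if it finishes in $O(\tau+\delta)$ time, and is \emph{delay-free} if $\delta=O(1)$. A write is identified by its process and a sequence number.

\para{Parallel Functional Programs.}
Data consists of immutable tuples, and a state of the object is given by a pointer called its \emph{root}. A \emph{parallel program} runs on synchronous \emph{processors} with $O(1)$ registers each. These processors are virtual and will be simulated by the processes. In one \emph{step} a processor performs $O(1)$ deterministic instructions, such as creating or reading a tuple. It may also read another processor's registers from the previous step, index an array of $O(P)$ entries stored as a balanced tree, or compare two sequences of $O(\log P)$ integers.

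In this model $n$ processors compute prefix sums or build an array in $O(\log n)$ steps, and sort in $O(\log^2n)$ steps~\cite{Batcher}. They can also make $n$ assignments to a persistent array of size $M$ in $O(\log^2n+\log M)$ steps. To do so they sort by address, walk down the tree, and copy the paths bottom-up, with the leftmost processor below each node creating its copy. Hence a deterministic PRAM program with $M$ memory cells can be made functional with slowdown polylogarithmic in $n$ and $M$.

\begin{definition}\label{def:batch}
An object is \emph{batch-parallel with time $t$} if, for every power of two $n\le P$, it has a program \op{apply} on $n$ processors that takes a root and at most $n$ writes. In $t$ steps the program returns the root and the responses that result from executing these writes in some order.
\end{definition}

A \emph{position} is a finite sequence of integers. Positions are ordered lexicographically, and our algorithms use positions of length $O(\log P)$.

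\begin{definition}\label{def:rev}
Let $8\le m\le P$ and $1\le\rho\le m$ be powers of two. An object is \emph{$(m,\rho,t)$-revisable} if a root can represent a sequence of \emph{settled} writes followed by at most $m$ \emph{tentative} writes in order of their positions, with the following operations.
\begin{itemize}
\item \op{revise} takes a root and at most $n$ edits to distinct writes, where $n\le m$ is a power of two. An edit inserts a tentative write at a given position, or moves one from its (given) position to an earlier one. The new root is computed by $\min(\rho n,m)$ processors in $t$ steps.
\item \op{settle} returns a root in which all the writes are settled, using $m$ processors and $t$ steps.
\item \op{result} returns the response of a tentative write, given its position, using one processor and $O(\rho t)$ steps.
\end{itemize}
Read-only code run on a root sees the state at the end of the whole sequence.
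\end{definition}

This is a parallel form of retroactivity~\cite{DIL}, restricted to a window of $m$ writes. Note that \op{revise} does not have to list the responses that change.

\para{Bags.}
A \emph{bag} is a counter and an array. To add a write, a process increments the counter and stores the write in the cell it obtains. Our bags hold $O(P)$ writes. The array is a binary tree whose nodes are created by CAS on first use. So a bag is created in $O(1)$ time and a cell is accessed in $O(\log P)$ time.

\section{Cooperative Execution}\label{sec:engine}

We first need a way for processes to execute a parallel program together. A bound on total work is not sufficient, because all $P$ processes may be helping a program with few processors. We need to bound the number of processes that do much more than their share.

An \emph{engine} of width $w\le2P$, a power of two, repeatedly executes a program with $w$ processors and $S$ steps. One execution is a \emph{round}, and it produces an \emph{output}. Rounds are numbered from $1$, and output $0$ is fixed initially. A step consists of $w$ \emph{tasks}, each computing the next registers of one processor in $O(\log P)$ time. A task may read shared variables but may not modify them. It can be run several times, and the first result recorded is used.

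\para{Recording Results.}
Each step has a complete binary tree with a leaf per task, whose nodes are created on first use. A result is recorded by a CAS on the empty leaf. An internal node points to an immutable snapshot, consisting of its children's snapshots and the number of results in them. After the CAS on the leaf, successful or not, the process refreshes each ancestor twice, from the bottom up. A refresh reads the node, reads its children, and tries to install a new snapshot by CAS. This is the technique of~\cite{ADT,Jay02,FR}.

\para{Choosing Tasks.}
A step is divided into \emph{phases}, and the engine is a pointer $E$ to the current phase. A phase contains a snapshot of the root, the number $u$ of tasks missing from it, and $h=\log P+3$ new counters. It also points to the results of the previous step and to a record for the round, which holds the round number and the previous output. A process helps by reading a phase $f$ from $E$ and making an \emph{attempt}:
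\begin{verbatim}
attempt(f):
  i = min(h, 1 + number of earlier attempts by this write in f);
  z = FAI(f.counter[i]) mod f.u;
  run the z-th task missing from f.snapshot and record its result;
  s = current snapshot at the root of the tree;
  if (at most f.u/2 tasks are missing from s) CAS(E, f, next(f,s));
\end{verbatim}
Here \op{next} creates a phase with snapshot $s$. If nothing is missing, it creates the first phase of the next step or round instead. A round finishes, and the next one begins, at the CAS that installs the new round.

\begin{lemma}[Attempt bounds]\label{lem:engine}
An attempt takes $O(\log P)$ time. The attempts can be classified as \emph{ordinary} or \emph{surplus} so that, in each round, every write makes at most $\alpha=Sh^2$ ordinary attempts, and all writes together make at most $3wS$ surplus attempts.
\end{lemma}

The proof is in Appendix~\ref{app:engine}. The idea is that a phase can only continue if about half the processes that draw from a counter stall. So only $O(u)$ of them reach the last counter.

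\section{The Batching Algorithm}\label{sec:admit}

Both of our algorithms use engines $E[0],\dots,E[L]$, called \emph{levels}. Their outputs are versions of the object, and $\out_j(r)$ denotes the output of round $r$ at level $j$. The outputs of level $L$, and the writes they contain, are called \emph{published}. A reader reads $E[L]$, follows $O(1)$ pointers to the latest published root, and runs its code.

\subsection{Admitting Writes}

Let $b$ be a power of two, and divide the processes into $g=P/b$ groups of size $b$. Each process has a slot in which it announces its write. The groups are served in turn, and a write that has done a great deal of work may go ahead of its turn.

A turn is called a \emph{tour}. It visits levels $0,\dots,L$ in order. At each level it notes the current round number $a$ and stays until round $a+1$ finishes. The variable \op{Tour} points to an immutable record holding the tour number, its level and $a$. An \emph{epoch} is a run of $g$ tours, so tour $k$ belongs to epoch $\lfloor k/g\rfloor$. Each epoch has an \emph{urgent bag}, and the record points to those of the current and previous epochs. The \emph{inbox} of tour $k$ consists of these two bags and the slots of group $k\bmod g$. Every round of level $0$ reads \op{Tour} in its first step and reads that tour's inbox in its second.

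Let $w$ be the largest width of a level, which will be a constant multiple of $b$, and set
\[
\beta=3wS,\qquad K=2(L+1)\bigl((g+1)\alpha+2g\beta/b\bigr).
\]
Figure~\ref{fig:write} gives the code. The function \op{advance} moves to the next level or tour, sets $a$ to \op{none}, and creates a bag if an epoch begins. A write that calls \op{force} is \emph{urgent}. Each round also has a \emph{late bag}, and its record points to its own late bag and to that of the previous round. The parameter $\sigma$ is chosen below.

\begin{figure}[h]
\begin{verbatim}
write(x):                                  // by process p
  slot[p] = x;  T0 = Tour;  n = 0;
  while ((T = Tour).number <= T0.number + g) {
    if (n == K) { add(T0.urgentBag, x); force(x); break; }
    f = E[T.level];
    if (T.a == none) CAS(Tour, T, copy of T with a = f.round);
    else if (f.round >= T.a + 2) CAS(Tour, T, advance(T));
    else { attempt(f); n++; } }
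  return the response of x in the published version;

force(x):
  for j = 0..L {
    a = E[j].round;
    while ((f = E[j]).round < a + 2) {
      if (this call has made alpha + sigma attempts in f's round) {
        add(f.lateBag, x); break; }        // x is late in this round
      attempt(f); } }
\end{verbatim}
\caption{A write transaction.}\label{fig:write}
\end{figure}

The programs that we run on the levels will have two properties.
\begin{itemize}
\item[(P1)] The output of a round of level $0$ contains all writes that it read from the inbox, and all writes published before it finished reading the inbox.
\item[(P2)] The output of a round of level $j$ contains all writes in the outputs of levels $j$ and $j-1$ that existed when the round began.
\end{itemize}

\begin{lemma}[Admission]\label{lem:admit}
An urgent bag receives at most $b$ writes. Moreover, suppose (P1) and (P2) hold and no write has yet returned without being published. Then:
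\begin{enumerate}
\item[(a)] Every completed tour contains an entire round of level $0$, and the writes in that round's output are published before the tour ends.
\item[(b)] A write that starts by reading tour $k_0$ is published before tour $k_0+g$ ends.
\item[(c)] An urgent write is in the output of every round of level $0$ that begins after it is added to the urgent bag.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:admit}.

\subsection{Correctness and Delay with One Level}

\begin{theorem}[Batch-parallel objects]\label{thm:sqrt}
An object that is batch-parallel with time $t$ has a deterministic, wait-free, strictly serializable implementation with delay-free readers in which every write takes $O(\sqrt P\,(t+\log^2P)\log^2P)$ time.
\end{theorem}

\begin{proof}
Take $L=0$, $w=4b$ and $\sigma=\beta+1$. A version consists of a root and a persistent array \op{done}, which holds the sequence number and response of each process's last write. A round reads the at most $3b$ writes in the inbox. It discards duplicates and those covered by \op{done} in the previous output. It then calls \op{apply} and updates \op{done}. Thus $S=O(t+\log^2P)$, and (P1) and (P2) hold.

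By Lemma~\ref{lem:engine} no write is ever late. So by Lemma~\ref{lem:admit}(b,c) and induction on time, every write is published before it returns. We serialize each batch at the CAS that publishes it, in the order chosen by \op{apply}, and each reader at its read of $E[0]$.

A write makes at most $K+2(\alpha+\beta)=O((g\log^2P+b)S)$ attempts. Apart from the last, an iteration of its main loop without an attempt sees \op{Tour} change, so there are $O(g)$ such iterations. Choosing $b=\Theta(\sqrt P\log P)$ gives the bound.
\end{proof}

\section{Revising Batches}\label{sec:cascade}

With one level an urgent write may have to finish a whole batch. For revisable objects it can instead hand its write to a narrower level.

Consider first a simple scheme that does not work. Each level takes the newest output of the previous level and appends the late writes missing from it. Then a late write $x$ can be published ahead of a wide batch, while the next output of the wide level has the batch ahead of $x$. This changes the published order. We avoid that by giving $x$ a position that the wider levels must eventually adopt. Until they do, the narrower levels keep correcting them, and we have to show that these corrections do not accumulate.

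For an $(m,\rho,t)$-revisable object, set
\[
b=\frac m8,\qquad L=\log\frac m2,\qquad m_j=\frac m{2^{j+1}},\qquad w_j=\min(4\rho m_j,\,2m),\qquad\sigma=96(2L+1)\rho S .
\]
Level $j$ has width $w_j$.

\para{Versions.}
Abstractly, a version $v$ is a map $\kappa_v$ from writes to positions, with $\kappa_v(x)=\infty$ if $x$ is absent. Each round builds its output from another version, its \emph{base}. The \emph{patch} of the output is the set of pairs $(x,\kappa_v(x))$ on which it differs from the base. The \emph{lineage} of $\out_0(r)$ is $(r)$. For $j\ge1$, the lineage of $\out_j(r)$ is that of its base followed by $r$. If $v$ has lineage $(\lambda_0,\dots,\lambda_j)$, its \emph{ancestors} are the outputs $\out_i(\lambda_i)$, including $v$ itself. The initial outputs contain no writes and have all-zero lineages.

\para{Rounds.}
A round of level $j$ does the following, in this order.
\begin{enumerate}
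\item If $j=0$, it reads \op{Tour} and then the inbox. The writes found are its \emph{arrivals}.
\item One task reads the newest outputs of levels $L,L-1,\dots,j$, in that order. The task then reads the base, which is the newest output of level $j-1$, or of level $L$ if $j=0$.
\item If $j\ge1$ and the base is $\out_{j-1}(r)$, the round reads the late bags of rounds $r$ and $r+1$ of level $j-1$. The writes found are its arrivals.
\item Each write gets the smallest position that it has in the base or in the patches of the outputs read from levels $L,\dots,j$.
\item An arrival that still has no position gets $(\lambda_0,\dots,\lambda_j,-1,p,s)$. Here $\lambda$ is the lineage of the new output, and $p$ and $s$ are the write's process and sequence number. We say that this round \emph{creates} the position.
\item The round computes its root by passing its patch to \op{revise}. At level $0$ it first calls \op{settle} on the root of the base.
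\end{enumerate}

The analysis rests on two facts. First, a published position is final. Second, a patch at level $j$ has at most $m_j$ entries. The reason for the second is that a write can only overtake a round by being late in one of two particular rounds of some level, and few writes can be late in any one round. Appendix~\ref{app:cascade} proves both facts and describes how versions are stored.

\begin{theorem}[Revisable objects]\label{thm:rev}
An $(m,\rho,t)$-revisable object has a deterministic, wait-free, strictly serializable implementation with delay-free readers in which every write takes $O\bigl((\rho+P/m)(t+\log^2P)\log^4P\bigr)$ time.
\end{theorem}

\section{Lower Bounds}\label{sec:lb}

Our algorithms only run the object's code, so they also work when that code calls an oracle. We now define objects on which they cannot be improved by more than polylogarithmic factors. In this section an instruction is either one oracle call on local registers, or an arbitrary atomic computation on local and shared memory that makes no oracle call. Randomization is allowed, and words are unbounded.

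Fix $t\ge6\log P$. For each power of two $m\in[8,P]$, fix a power of two $\rho(m)\in[1,m]$.

\para{The Object.}
The state is a sequence $\pi$ of tokens from a countable set. A write appends a new token and returns nothing, and a read returns the name of $\pi$. Here every token, sequence, draft and node (the last two are defined next) has a \emph{name}, which is an independent, uniformly random infinite bit string. A write is given the name of its token when it is invoked.

A \emph{draft} is a triple $(\pi,Z,m)$, where $Z$ assigns distinct positions to at most $m$ further tokens. We write $\pi Z$ for $\pi$ followed by these tokens in order. The name of one empty draft is known initially. A \emph{run} applies at most $n$ edits to a draft, where $n\le m$ is a power of two. Its width is $w=2^d=\min(\rho(m)n,m)$, and it has \emph{nodes} $(i,k)$ for $0\le i<w$ and $0\le k\le t$. Each of the first $n$ processors has an edit or a blank as input, and the others have blanks. Formally, a node consists of the draft, $n$, $i$, $k$, and the inputs of the aligned block of $2^{\min(k,d)}$ processors containing $i$.

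The oracle takes and returns names, with integers and positions passed in the clear. It offers the following calls, and returns $\bot$ on invalid arguments.
\begin{itemize}
\item From a draft, $n$, $i$ and the input of processor $i$, obtain node $(i,0)$.
\item From nodes $(i,k)$ and $(i\oplus2^{k\bmod d},k)$ of a common run, obtain node $(i,k+1)$. If $d=0$, only the first node is needed.
\item From node $(0,t)$, obtain the edited draft.
\item From $(\pi,Z,m)$, obtain the sequence $\pi Z$, or the draft $(\pi Z,\emptyset,m')$ for any chosen $m'$.
\end{itemize}
This object is $(m,\rho(m),O(t))$-revisable for every $m$, and it is batch-parallel with time $O(t)$.

\begin{theorem}[Lower bounds]\label{thm:lb}
Consider any strictly serializable implementation of this object with access to the oracle.
\begin{enumerate}
\item[(a)] If every operation takes time at most $c$, then $c=\Omega\bigl(t\cdot\min_m(\rho(m)+P/m)\bigr)$.
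\item[(b)] If $\rho(m)=m$ for all $m$, and every operation takes expected time at most $c$ under every scheduler, then $c=\Omega(\sqrt P\,t)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lb}. The scheduler lets $P-1$ processes advance together for $t/4$ instructions each, and then lets the remaining process perform a new write and a read by itself. The new write makes the runs in progress obsolete. The other processes never get long enough to finish a useful run, so the lone process has to pay for a constant fraction of every such run.

\section{Applications}\label{sec:apps}

In this section $\Ot$ also hides factors polylogarithmic in the size of the object. PRAM algorithms are made functional as in Section~\ref{sec:prelim}.

\begin{corollary}
The following objects have deterministic wait-free implementations with $\Ot(\sqrt P)$ time per write.
\begin{enumerate}
\item[(a)] A memory with two-word store-conditional. Each cell has a counter. A write names two cells and their expected counters, and if both match, it stores two values and increments both counters.
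\item[(b)] A forest inside a fixed graph of bounded degree. A write cuts an edge, or links an edge unless that would close a cycle.
\end{enumerate}
In both cases a write reports whether it succeeded.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:sqrt} it suffices to give \op{apply} with $t=\Ot(1)$.

For (a), order the writes with wrong counters first. View the rest as edges between cells and find a maximal matching, which takes polylogarithmic time on linearly many processors~\cite{IS}. The matched writes come next and succeed. All remaining writes then fail.

For (b), Anderson and Blelloch~\cite{AB} deterministically apply $n$ links or cuts to a bounded-degree forest in $\Ot(n)$ worst-case work and $\Ot(1)$ span, and find a vertex's component in logarithmic time. Apply the cuts. Then compute a spanning forest of the requested links on the components they touch~\cite{SV}, and apply its edges. The other links come last and fail.
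\end{proof}

We say that the \emph{effects} of writes commute if the state after a set of writes does not depend on their order. The responses may still depend on it. An example is a transaction that adds an item to an index and atomically queries the result.

\begin{corollary}\label{cor:comm}
If an object is batch-parallel with time $t$ and the effects of its writes commute, then writes can be implemented in $\Ot(P^{1/3}t)$ time. If the writes also have no responses, $\Ot(t)$ time suffices.
\end{corollary}

\begin{proof}
Without responses, \op{revise} applies the inserted writes and ignores the moves. The object is then $(P,1,O(t))$-revisable, and Theorem~\ref{thm:rev} applies.

With responses we use the checkpoint idea of~\cite{DIL}. Choose a power of two $s=\Theta(P^{1/3})$ and let $m=s^2$. Keep the tentative writes in a balanced tree with ranks, on which $n$ edits take $\Ot(n)$ work and $\Ot(1)$ span~\cite{BFS}. Also keep $O(s)$ checkpoints, each a root for the state up to some position. They include the settled state and the final state, and consecutive ones are fewer than $2s$ writes apart. Then \op{result} replays fewer than $2s$ writes, and \op{settle} keeps only the final state.

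An edit can only add a write to the set that precedes a checkpoint. So $n\le s$ edits require one call of \op{apply} with $n$ processors per checkpoint. Afterwards at most $n$ gaps have $2s$ or more writes, and each has fewer than $3s$. Halve each of them by a call with $O(s)$ processors. Finally, keep only the first and last checkpoint in each interval of ranks $[is,(i+1)s)$. This uses $O(sn)$ processors in all.

If $n>s$, rebuild the checkpoints by applying the first half of the sequence and recursing on both halves. This uses $O(m)$ processors for $O(\log m)$ successive calls. The object is therefore $(s^2,s,\Ot(t))$-revisable, and Theorem~\ref{thm:rev} gives the bound.
\end{proof}

\subsection{Discussion}

The polylogarithmic factors are large, and we make no claim about practical performance. Unlike~\cite{BBSW}, we do not bound contention or provide precise garbage collection. Batch algorithms with only amortized or expected bounds are not covered. Finally, the lower bounds rule out better black-box constructions, but do not show that any particular explicit object is hard.

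\section{Related Work}

Herlihy's universal construction~\cite{Her} makes any object wait-free with overhead at least linear in $P$, and our round-robin helping comes from it. Later constructions use few shared-memory steps~\cite{ADT,Jay98,FK}, but they rely on large words or perform $\Omega(P)$ local work in the worst case. Jayanti~\cite{Jay98} proves an $\Omega(\log P)$ lower bound on shared steps for universal constructions from LL/SC and related primitives. Theorem~\ref{thm:lb} instead counts executions of the object's own code, and does not depend on the primitives.

The closest general result is that of Chandra, Jayanti and Tan~\cite{CJT}. They obtain polylogarithmic time for closed objects, in which any two operations combine into one. Polylogarithmic wait-free bounds are also known for aggregates over arrays~\cite{Jay02}, queues~\cite{NR} and augmented tries~\cite{FR}. All of these combine summaries along a tree, whereas a batch-parallel object need not have such summaries. Aspnes and Herlihy~\cite{AH} implement objects with commuting or overwriting operations from registers, with polynomial overhead. For two-word CAS, Giakkoupis, Jafari Giv and Woelfel~\cite{GGW} obtain logarithmic expected amortized time against an oblivious adversary. We know of no earlier worst-case bound sublinear in $P$ for all batch-parallel objects.

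Flat combining~\cite{HIST} and parallel combining~\cite{AKS} are blocking. Implicit batching~\cite{AFL} bounds the running time of a whole program under a cooperating scheduler. Bounded-wait combining~\cite{HK} lets a process stop waiting and proceed alone, and gives throughput bounds for combinable operations when process speeds are comparable. Subsequent work on multiversioning~\cite{WBB,BBF} adds snapshots and garbage collection to structures whose updates are already concurrent.

Our engines solve a form of the Write-All problem~\cite{KS,AW,ABGG}, from which we take the progress tree. Levels of geometric sizes are familiar from dynamization~\cite{BS}. Using random labels to force evaluation along a graph follows work on pebbling~\cite{DNW}.

\begin{thebibliography}{99}\small
\bibitem{ADT} Y. Afek, D. Dauber, D. Touitou. Wait-free made fast. STOC 1995.
\bibitem{AFL} K. Agrawal, J. Fineman, K. Lu, B. Sheridan, J. Sukha, R. Utterback. Provably good scheduling for parallel programs that use data structures through implicit batching. SPAA 2014.
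\bibitem{AKS} V. Aksenov, P. Kuznetsov, A. Shalyto. Parallel combining: benefits of explicit synchronization. OPODIS 2018.
\bibitem{ABGG} D. Alistarh, M. Bender, S. Gilbert, R. Guerraoui. How to allocate tasks asynchronously. FOCS 2012.
\bibitem{AB} D. Anderson, G. Blelloch. Deterministic and work-efficient parallel batch-dynamic trees in low span. arXiv:2306.08786.
\bibitem{AW} R. Anderson, H. Woll. Algorithms for the certified Write-All problem. SIAM J. Comput., 1997.
\bibitem{AH} J. Aspnes, M. Herlihy. Wait-free data structures in the asynchronous PRAM model. SPAA 1990.
\bibitem{Batcher} K. Batcher. Sorting networks and their applications. AFIPS 1968.
\bibitem{BBF} N. Ben-David, G. Blelloch, P. Fatourou, E. Ruppert, Y. Sun, Y. Wei. Space and time bounded multiversion garbage collection. DISC 2021.
\bibitem{BBSW} N. Ben-David, G. Blelloch, Y. Sun, Y. Wei. Multiversion concurrency with bounded delay and precise garbage collection. SPAA 2019. arXiv:1803.08617.
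\bibitem{BS} J. Bentley, J. Saxe. Decomposable searching problems I: static-to-dynamic transformation. J. Algorithms, 1980.
\bibitem{BFS} G. Blelloch, D. Ferizovic, Y. Sun. Just join for parallel ordered sets. SPAA 2016.
\bibitem{CJT} T. Chandra, P. Jayanti, K. Tan. A polylog time wait-free construction for closed objects. PODC 1998.
\bibitem{DIL} E. Demaine, J. Iacono, S. Langerman. Retroactive data structures. ACM Trans. Algorithms, 2007.
\bibitem{DNW} C. Dwork, M. Naor, H. Wee. Pebbling and proofs of work. CRYPTO 2005.
\bibitem{FK} P. Fatourou, N. Kallimanis. A highly-efficient wait-free universal construction. SPAA 2011.
\bibitem{FR} P. Fatourou, E. Ruppert. Lock-free augmented trees. DISC 2024.
\bibitem{GGW} G. Giakkoupis, M. Jafari Giv, P. Woelfel. Efficient randomized DCAS. STOC 2021.
\bibitem{HIST} D. Hendler, I. Incze, N. Shavit, M. Tzafrir. Flat combining and the synchronization-parallelism tradeoff. SPAA 2010.
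\bibitem{HK} D. Hendler, S. Kutten. Bounded-wait combining: constructing robust and high-throughput shared objects. Distributed Computing, 2009.
\bibitem{Her} M. Herlihy. Wait-free synchronization. ACM TOPLAS, 1991.
\bibitem{IS} A. Israeli, Y. Shiloach. An improved parallel algorithm for maximal matching. Inf. Process. Lett., 1986.
\bibitem{Jay98} P. Jayanti. A time complexity lower bound for randomized implementations of some shared objects. PODC 1998.
\bibitem{Jay02} P. Jayanti. $f$-arrays: implementation and applications. PODC 2002.
\bibitem{KS} P. Kanellakis, A. Shvartsman. Efficient parallel algorithms can be made robust. Distributed Computing, 1992.
\bibitem{NR} H. Naderibeni, E. Ruppert. A wait-free queue with polylogarithmic step complexity. PODC 2023.
\bibitem{SV} Y. Shiloach, U. Vishkin. An $O(\log n)$ parallel connectivity algorithm. J. Algorithms, 1982.
\bibitem{WBB} Y. Wei, N. Ben-David, G. Blelloch, P. Fatourou, E. Ruppert, Y. Sun. Constant-time snapshots with applications to concurrent data structures. PPoPP 2021.
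\end{thebibliography}

\appendix

\section{Proof of the Attempt Bounds}\label{app:engine}

We begin with the standard properties of the tree. A successful refresh reads the children after the previous successful refresh of the same node, so snapshots only grow. If both of a process's refreshes fail, some successful refresh read the children after the first one began. By induction on height, a task appears in the root snapshot once a process has finished recording it.

A step begins only after all results of the previous step are fixed. So the recorded executions of tasks respect the order of the steps, and lie within their round.

\begin{proof}[Proof of Lemma~\ref{lem:engine}]
Selecting a task by its rank, running it, recording it and creating a phase each take $O(\log P)$ time.

Fix a finite history and a phase with $u$ missing tasks. Call an attempt \emph{early} if it reaches its final test and finds more than $u/2$ tasks missing. Any other attempt is its write's last in this phase, because it is either unfinished or leaves the phase replaced. The surplus attempts are the early attempts that use counter $h$. So each write has at most $h$ ordinary attempts per phase. A step has at most $\log w+1\le h$ phases, which gives the bound $\alpha$.

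Consider the last moment at which an early attempt reads the root. More than $u/2$ of the phase's tasks are still missing. Call their ranks \emph{open}. Let $y_i$ be the number of early attempts that use counter $i$. Let $x_i$ be the number of values drawn from this counter by that moment, and let $z_i$ be the number of these values that are open modulo $u$.

An early attempt has recorded its task, so its rank is not open. The values drawn are $0,\dots,x_i-1$, so
\[
y_i\le\frac u2\Bigl(\Bigl\lfloor\frac{x_i}u\Bigr\rfloor+1\Bigr)\le z_i+\frac u2 .
\]
The $z_i$ attempts with open ranks are all in progress at that moment, and hence belong to distinct processes. In particular $y_1\le P+u/2$.

For $1<i<h$, a write uses counter $i$ at most once, and only after an early attempt on counter $i-1$. Thus $y_i+z_i\le y_{i-1}$, and so $2y_i\le y_{i-1}+u/2$. It follows that $y_i\le u/2+P/2^{i-1}$, and in particular $y_{h-1}\le(u+1)/2\le u$.

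At most $u$ writes therefore use counter $h$. So $z_h\le u$ and $y_h\le3u/2$. The value of $u$ starts at $w$ and at least halves with each phase, so a step has at most $3w$ surplus attempts.
\end{proof}

\section{Proof of the Admission Lemma}\label{app:admit}

\begin{proof}[Proof of Lemma~\ref{lem:admit}]
Consider a write that starts by reading tour $k_0$, in epoch $e$. Its main loop makes attempts only for tours $k_0,\dots,k_0+g$, which lie in epochs $e$ and $e+1$. The attempts for one tour fall in at most $2(L+1)$ rounds. So if the write becomes urgent, it has made at least
\[
K-2(L+1)(g+1)\alpha=4(L+1)g\beta/b
\]
surplus attempts in these rounds. The rounds of all $2g$ tours of the two epochs have at most $4(L+1)g\beta$ surplus attempts. Hence at most $b$ writes enter the bag of epoch $e$.

(a) At each level the number $a$ is read after the tour reaches that level. Round $a+1$ therefore begins and finishes while the tour is there. Applying (P2) level by level carries the writes of this round of level $0$ to level $L$.

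(b) One of the tours $k_0+1,\dots,k_0+g$ serves the write's group. The round given by (a) reads the write's slot after it was announced. Either it finds the write, or the write has already returned and so was published. In both cases (P1) and (a) give the claim.

(c) If the round reads a tour of epoch $e$ or $e+1$, it finds the write in the inbox. Otherwise it reads a tour after $k_0+g$, and the write was already published by (b). In both cases (P1) applies.
\end{proof}

\section{Proofs for Revisable Objects}\label{app:cascade}

We first analyze the abstract algorithm, in which each round takes $S$ steps and outputs the map defined in Section~\ref{sec:cascade}, whatever the size of its patch. Section~\ref{app:impl} then shows that the levels are wide enough to compute these outputs.

Fix a finite history. Write $v\preceq v'$ if $\kappa_v(x)\le\kappa_{v'}(x)$ for all $x$. Every output is $\preceq$ its base. Later rounds of a level use the same or later bases, so the lineages of a level are nondecreasing in every coordinate.

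By Lemma~\ref{lem:engine}, a write that is late in a round has made at least $\sigma$ surplus attempts in it. So a late bag of level $j$ holds at most
\begin{equation}\label{eq:cap}
\frac{3w_jS}{\sigma}\le c_j:=\frac{m_j}{8(2L+1)}
\end{equation}
writes. Since $m_L=1$, no write is late at level $L$.

\subsection{Proof of Correctness}

\begin{lemma}\label{lem:mono}
Let $v$ be the output of a round of level $j$. Then $v\preceq v'$ for every output $v'$ of a level $i\ge j$ that existed when the round began.
\end{lemma}

\begin{proof}
We use induction on the order in which rounds finish. Let $u_L,\dots,u_j$ be the outputs read in item 2, and let $u_{j-1}$ denote the base. For $i\ge j$, the output $u_{i-1}$ was read after $u_i$, from the level that supplies the bases of level $i$. So it is at least as recent as the base of $u_i$, and by induction it is $\preceq$ that base.

The round takes the patch of $u_i$ into account. Hence $v\preceq u_{i-1}$ implies $v\preceq u_i$. (This is trivial if $u_i$ is an initial output.) Since $v\preceq u_{j-1}$, we get $v\preceq u_i$ for all $i$. Finally, $u_i$ is at least as recent as $v'$, so $u_i\preceq v'$ by induction.
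\end{proof}

Property (P2) follows. So does (P1), because level $0$ reads its base after the inbox. For an urgent write $x$, let $a_j(x)$ be the round number that \op{force} reads on entering level $j$.

\begin{lemma}\label{lem:cover}
If $x$ enters level $j$, then $x$ is in $\out_j(r)$ for every finished round $r>a_j(x)$. Every write is published before it returns.
\end{lemma}

\begin{proof}
We use induction on time, so Lemma~\ref{lem:admit} applies. Its part (c) is the case $j=0$.

Let $j\ge1$, and let the base of round $r$ be $\out_{j-1}(r')$. It was read after $x$ left level $j-1$. If $r'>a_{j-1}(x)$, then $x$ is in the base. Otherwise $x$ left before round $a_{j-1}(x)+1$ finished, so it was late. The number of the round in which it was late is at least $a_{j-1}(x)\ge r'$ and at most $r'+1$. Hence $x$ is an arrival.

No write is late at level $L$, so an urgent write is published when \op{force} returns. Other writes are covered by Lemma~\ref{lem:admit}(b).
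\end{proof}

\begin{lemma}\label{lem:past}
Let $v$ be an output of level $j$ with lineage $\lambda$, and let $i\le j$. Suppose round $r$ of level $i$ creates position $z$ for $x$. If $r\le\lambda_i$, then $\kappa_v(x)\le z$. If $\kappa_v(x)=z$, then $r\le\lambda_i$.
\end{lemma}

\begin{proof}
The first claim follows from $v\preceq\out_i(\lambda_i)\preceq\out_i(r)$.

We prove the second by induction on finishing order. If $i=j$, it holds because the creating round is the round of $v$ or an earlier one. If $i<j$, the position came from the base or from an output $u$ of a level at least $j$. The base has $i$th coordinate $\lambda_i$. The ancestor of $u$ at level $j$ precedes $v$, so $u$ has $i$th coordinate at most $\lambda_i$. In both cases the induction hypothesis gives $r\le\lambda_i$.
\end{proof}

Let $\kappa^*(x)$ be the smallest position that $x$ has in any output of the history.

\begin{lemma}\label{lem:final}
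A published version with lineage $\lambda$ contains exactly the writes with $\kappa^*(x)<(\lambda_0,\dots,\lambda_L,0)$, and each has position $\kappa^*(x)$.
\end{lemma}

\begin{proof}
Consider a position created by a round of level $i$ with lineage $\mu$. If $\mu_i\le\lambda_i$, then $\mu\le(\lambda_0,\dots,\lambda_i)$ in every coordinate. Since $\mu$ is followed by $-1$, the position is below the threshold. If $\mu_i>\lambda_i$, the inequalities are reversed and the last is strict, so the position is above the threshold.

By Lemma~\ref{lem:past}, all positions in the version are therefore below the threshold. By the same lemma, if $\kappa^*(x)$ is below the threshold, then $x$ has a position at most $\kappa^*(x)$ in the version, and hence equal to it.
\end{proof}

Each published sequence is thus a prefix of the next. We serialize a write at the CAS that first publishes it, breaking ties by position, and a reader at its read of $E[L]$. By Lemma~\ref{lem:cover} these points lie within the operations. A write has the same predecessors in every published version that contains it, so any of these versions gives its correct response.

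\subsection{Proof of the Bound on Patches}

Say that $x$ \emph{overtakes} round $r+1$ of level $\ell$ if a round of some level $i>\ell$, with lineage $\mu$ satisfying $\mu_\ell=r$, creates a position for $x$.

\begin{lemma}\label{lem:over}
At most $4c_\ell$ writes overtake any one round of level $\ell$.
\end{lemma}

\begin{proof}
Fix $\ell$ and $r$. For $k\ge\ell$, let $s_k-1$ be the number of the last output of level $k$ whose lineage has $\ell$th coordinate at most $r$. Thus $s_\ell=r+1$. We show that every overtaking write $x$ is late in round $s_k-1$ or $s_k$ of some level $k\ge\ell$. By~\eqref{eq:cap} there are at most $2\sum_{k\ge\ell}c_k\le4c_\ell$ such writes.

Let the creating round have level $i$ and lineage $\mu$. It found $x$ in a late bag of level $i-1$, so $x$ entered all levels below $i$. Its base does not contain $x$, so neither does its ancestor $\out_\ell(r)$. By Lemma~\ref{lem:cover}, $a_\ell(x)\ge r=s_\ell-1$. Let $k$ be the largest level in $[\ell,i-1]$ with $a_k(x)\ge s_k-1$. It remains to show that $x$ is late at level $k$ in a round numbered at most $s_k$.

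If $k=i-1$, then $x$ was in the bag of round $\mu_k$ or $\mu_k+1$, and $\mu_k\le s_k-1$.

If $k<i-1$, then $a_{k+1}(x)+1\le s_{k+1}-1$. So round $a_{k+1}(x)+1$ of level $k+1$ finishes, and its base has number at most $s_k-1$. That round read its base after $x$ left level $k$. Hence $x$ left level $k$ before round $s_k$ finished. Since $s_k\le a_k(x)+1$, it was late, in a round numbered at most $s_k$.
\end{proof}

\begin{lemma}\label{lem:patch}
A patch at level $j$ has at most $m_j$ entries.
\end{lemma}

\begin{proof}
First let $j=0$. Consider the moment when the base is read, and let $k$ be the current tour. By Lemma~\ref{lem:final}, the writes in the patch are unpublished at that moment. Each of them has already been read as an arrival by some round.

By Lemma~\ref{lem:admit}(b), an unpublished urgent write belongs to the bag of the current or the previous epoch. There are at most $2b$ of these. Any other write in the patch was read from a slot, by a round of level $0$ that had read some tour number $k'\le k$. By Lemma~\ref{lem:admit}(a) and (P2), it is published before tour $k'+1$ ends. So $k'\in\{k-1,k\}$. A process has at most one unpublished write, so there are at most $2b$ of these as well. The total is at most $4b=m_0$.

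Now let $j\ge1$ and $\ell=j-1$. Let $v$ be the output and $\out_\ell(r)$ its base. Let $C$ be the moment when round $r$ of level $\ell$ began, or the start of the history if $r=0$. Take an entry of the patch, and let its position be created by a round $R$ of level $i$ with lineage $\mu$. The position is strictly smaller than the write's position in the base. This has two consequences.
\begin{itemize}
\item We have $i>\ell$. Otherwise, applying Lemma~\ref{lem:past} first to $v$ and then to its base would give a position at least as small in the base.
\item The round $R$ finishes after $C$. Otherwise Lemma~\ref{lem:mono} would give such a position in the base.
\end{itemize}

We claim that these conditions leave at most $2L+1$ possible values of $\mu_\ell$. Let $k$ be the least level in $[\ell,i]$ at which the ancestor of $R$'s output is produced after $C$.

If $k=\ell$, then $\mu_\ell\ge r$. Also $\mu_\ell\le r$, since $R$ either produces $v$ or finishes before the base of $v$ is read. So $\mu_\ell=r$.

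If $k>\ell$, there are two cases. The ancestor at level $k$ may come from the round that is current at $C$. Otherwise its round begins after $C$ and uses a base that exists at $C$, which must be the newest output of level $k-1$ at $C$. For a given $k$, each case determines $\mu_\ell$. This proves the claim.

So the writes in the patch each overtake one of at most $2L+1$ rounds of level $\ell$. By Lemma~\ref{lem:over} there are at most $(2L+1)\cdot4c_\ell=m_\ell/2=m_j$ of them.
\end{proof}

\subsection{Proof of the Time Bound}\label{app:impl}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
A stored version has a root, its lineage, the patches of its ancestors as arrays sorted by write, and a persistent array \op{done}. Its settled writes are those in the base of its ancestor at level $0$. Its tentative writes are those in the patches. By Lemma~\ref{lem:patch} there are at most $\sum_jm_j<m$ of them.

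For each process, \op{done} holds the sequence number and position of its last settled write, and a published root in which that write is tentative. A process's writes are published in order, so the sequence number determines which of them are settled. The position of a tentative write is found by binary search in the patches, starting with the highest-numbered level. Positions of settled writes are not needed for item 4, because Lemma~\ref{lem:final} shows that they cannot decrease.

A round of level $j$ reads fewer than $2m_j$ patch entries. It has at most $m_j$ arrivals, by Lemma~\ref{lem:admit} and~\eqref{eq:cap}. Since $w_j\ge4m_j$, it can give each of these a processor. It sorts them, looks them up in the base, and forms its patch in $O(\log^2P)$ steps. The patch describes at most $m_j$ insertions and moves of tentative writes to earlier positions. Since $w_j\ge\min(\rho m_j,m)$, the round can run \op{revise}.

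Level $0$ has $2m$ processors. These suffice to record the base's tentative writes in \op{done} and to run \op{settle}. Its patch contains only insertions, by Lemma~\ref{lem:final}.

By induction on finishing order, the rounds therefore compute the abstract outputs with $S=O(t+\log^2P)$. Strict serializability follows as shown after Lemma~\ref{lem:final}.

A write makes at most $K=O((P/m)S\log^3P)$ attempts in its main loop, which has $O(gL)$ other iterations. It makes at most $2(L+1)(\alpha+\sigma)=O(\rho S\log^3P)$ attempts in \op{force}. Each attempt takes $O(\log P)$ time. Finally, it finds itself in the patches or the \op{done} array of the published version and calls \op{result}. This takes $O(\log^3P+\rho t\log P)$ time. The sum is within the stated bound.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lb}

A name is \emph{revealed} when it is given initially, passed to a write, or returned by the oracle. There are countably many names, and the unrevealed ones are independent of everything the processes have seen. So with probability one, no process uses or returns a name before it is revealed, and all names are distinct. We assume this from now on. In particular, no draft or node that involves a token is revealed before that token's write is invoked.

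\para{The Schedule.}
Let $q=\lfloor t/4\rfloor\ge t/8$. One process is \emph{fast}. In segment $F_e$, for $e=0,1,\dots$, it runs alone, writes a new token $y_e$ and then reads. Let $\pi_e$ be the sequence whose name it reads, and let $C_e$ be the number of instructions in $F_e$.

After $F_0$, each of the other $P-1$ processes invokes one write. Between $F_e$ and $F_{e+1}$ there are $q$ \emph{sweeps}. In a sweep, each of these processes that has not finished executes one instruction. By strict serializability, $\pi_0=(y_0)$, and $\pi_e$ contains $y_e$ and is a prefix of $\pi_{e+1}$.

\begin{lemma}\label{lem:grow}
Let $D_e=4(C_e+C_{e+1})/t$. There is an $m$ with $\rho(m)\le D_e$ and $|\pi_{e+1}|\le|\pi_e|+m+D_e$.
\end{lemma}

\begin{proof}
The name of $\pi_{e+1}$ was obtained from a draft. Every draft except the initial one is first revealed from an earlier draft, either by settling it or by completing a run on it. Following these links backwards gives a chain of distinct drafts that starts at the initial one. Along the chain, tokens are never removed and the settled sequence is only extended.

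Let $(\pi,Z,m)$ be the last draft of the chain that does not contain $y_e$. Then $\pi$ is a prefix of $\pi_{e+1}$ without $y_e$, so it is shorter than $\pi_e$. This draft therefore has at most $|\pi_e|+m$ tokens. The next link is a run of width at least $\rho(m)$. A run adds no more tokens than its width. So it suffices to show that the runs in the rest of the chain have total width at most $D_e$.

Fix one of these runs, with width $w=2^d$. Call its nodes $(\cdot,k)$ \emph{layer} $k$. A node in a layer $k\ge d$ determines the draft and all the edits. It thus belongs to no other run, and it involves $y_e$, so it is not revealed before $F_e$.

By the pattern of the oracle calls, revealing one node of layer $k$ requires all of layer $k-d$. So all of layers $d,\dots,t-d$ are revealed between the start of $F_e$ and the end of $F_{e+1}$.

Let $k^*$ be the highest layer, at least $d$, that has a revealed node at the end of $F_e$. Let $k^*=d-1$ if there is none. Layers $d,\dots,k^*-d$ are then completely revealed. An oracle call in a sweep uses only names that its process held before that sweep. So the $q$ sweeps reveal nothing above layer $k^*+q$, and they contribute new nodes to at most $d+q$ of the layers under consideration.

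At least $(t-2d+1)-(d+q)\ge t/4$ layers remain, since $d\le\log P\le t/6$. All their nodes are first revealed by the fast process in $F_e$ or $F_{e+1}$, at a cost of at least $wt/4$ instructions. Summing over the runs proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\gamma=c/t$. Segment $F_0$ must complete a run, so $C_0\ge t$ and $\gamma\ge1/2$.

(a) Let $B=\min_m(\rho(m)+P/m)$. Taking $m$ near $\sqrt P$ shows that $B\le3\sqrt P$. We have $D_e\le16\gamma$ for all $e$. If $16\gamma>B/2$, we are done.

Otherwise the $m$ of Lemma~\ref{lem:grow} has $\rho(m)\le B/2$, and therefore $P/m\ge B/2$. So
\[
|\pi_{e+1}|-|\pi_e|\le\frac{2P}B+\frac B2\le\frac{7P}B .
\]
Let $z=\lceil c/q\rceil\le10\gamma$. All $P-1$ slow writes finish before $F_z$, so $|\pi_z|-|\pi_0|\ge P$. Hence $P\le70\gamma P/B$, which gives $\gamma\ge B/70$.

(b) Now $m=\rho(m)\le D_e$, so $|\pi_{e+1}|-|\pi_e|\le2D_e$. The expectation of this is at most $32\gamma$. Let $z=\lceil2c/q\rceil\le18\gamma$. By Markov's inequality, each slow write finishes before $F_z$ with probability at least $1/2$. Hence
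\[
\frac{P-1}2\le\mathbb E\bigl[|\pi_z|-|\pi_0|\bigr]\le576\,\gamma^2,
\]
and $\gamma=\Omega(\sqrt P)$.
\end{proof}

\end{document}
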